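\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\dec}{\mathsf{Dec}}

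\title{A Truncation-Free Analysis of\\ Single-Stage Hadamard Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized Hadamard transform followed by dithered scalar quantization is a
fast way to compress a vector.  Lin, Mirrokni, and Woodruff~\cite{LMW} proved
that, with pairwise-independent dithers and $b$ bits per coordinate, the
reconstruction $\widehat{x}$ of a unit vector $x\in\R^d$ is unbiased and
satisfies
\[
    \E\abs{\langle y,\widehat{x}-x\rangle}^{2}
    \leq
    \left(\frac{3\pi\sqrt{3}}{2}+o(1)\right)\frac{\norm{y}_2^2}{d\,4^b}
\]
as $b\to\infty$, uniformly in $d$, $x$, and $y$.  Their proof imports two
scalar error estimates from Feng et al.~\cite{FIKKP} and treats a central event
and a tail event separately.  We give a short, self-contained proof with no
such split.  The corrected trapezoidal rule shows that the sharp scalar
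variance bound holds on the whole real line, and H\"older's inequality then
gives the theorem.  The argument also shows that the $o(1)$ term is
$O(2^{-b})$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A vector quantizer stores $x\in\R^d$ in $b$ bits per coordinate and later
produces an approximation $\widehat{x}$, possibly with the help of randomness
known to both encoder and decoder.  In applications such as similarity search,
the relevant error is that of $\langle y,\widehat{x}\rangle$ as an estimate of
$\langle y,x\rangle$ for a query $y$.  Many quantizers rotate $x$ at random and
round each coordinate separately.  For speed, the rotation is often taken to be
$HD$, a normalized Hadamard matrix times a diagonal matrix of random signs.

Feng, Indyk, Kapralov, Krachun, and Prokhorov~\cite{FIKKP} designed an unbiased
dithered rounding rule for which one such transform gives mean-squared error at
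most $(\pi\sqrt3/2+o(1))4^{-b}$ on every unit vector.  For inner products they
added a second quantization stage.  Lin, Mirrokni, and Woodruff~\cite{LMW}
removed that stage by making the dithers of different coordinates pairwise
independent.  Both analyses truncate.  They estimate the variance of the
rounding rule sharply for inputs up to a threshold of order $\sqrt b$, and they
use a cruder estimate and tail bounds beyond it.

In this work, we prove the theorem of Lin et al.\ without truncation.  The
variance of the rounding rule has an explicit derivative, and a monotonicity
property of that derivative gives the sharp bound for all inputs at once.

\subsection{Related work}

\paragraph{Rotation-based quantization.}
Earlier quantizers of this form include EDEN~\cite{EDEN} and
RaBitQ~\cite{RaBitQ}.  Ben-Basat et al.~\cite{BKMPV} analyze compositions of
randomized Hadamard transforms through Gaussian approximation.  With a single
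transform, as here, the coordinates can be far from Gaussian.

\paragraph{Companding and dithering.}
Rounding $F(t)$ to a grid of spacing $\delta$ and mapping back produces a
squared error of about $\delta^2/(12F'(t)^2)$.  This approximation goes back to
Bennett~\cite{Bennett}.  A uniform random shift of the grid makes the rounding
error exactly uniform~\cite{Schuchman}, and Akyol and Rose~\cite{AkyolRose}
studied such shifts in the companded domain.  Our scalar estimate says that for
the unbiased rule, Bennett's expression is an upper bound at every $t$, up to a
factor $1+O(\delta)$.

\paragraph{Relation to Lin et al.\ and Feng et al.}
The scalar rule and its averaging identity are due to Feng et al.  The vector
quantizer, the reduction in Section~\ref{sec:quantizer}, and the statement of
Lemma~\ref{lem:moments} are taken from Lin et al., whose proof of the main
theorem is the only earlier one we know.  We reprove everything we use.  Our
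contribution is Proposition~\ref{prop:pointwise}, together with a shorter proof
of Lemma~\ref{lem:moments}.  The proposition replaces the two imported scalar
estimates \cite[Proposition~2.1]{LMW}, as well as the threshold, weighted tail
bound, and two layer-cake integrals in the proof of \cite[Lemma~4.1]{LMW}.  Our
proof of the lemma avoids the exponential tilting and Gaussian-mixture
representation of \cite[Lemma~4.2]{LMW}.  The tools are classical: the first
Euler--Maclaurin correction to the trapezoidal rule, the nonnegativity of the
derivatives of the inverse error function (cf.~\cite{Carlitz}), and
Khintchine's comparison of even moments~\cite{Khintchine}.

\subsection{Our result}

The following is \cite[Theorem~1.1]{LMW}, with the rate $C/B$ in place of an
unspecified uniform $o_B(1)$ term.

\begin{theorem}[Main theorem]
\label{thm:main}
There is an absolute constant $C$ with the following property.  Suppose that a
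normalized Hadamard matrix of order $d$ exists, and let $B=2^b$ for an integer
$b\geq2$.  For all $x\in\Sph^{d-1}$ and $y\in\R^d$,
Algorithm~\ref{alg:quantizer} sends exactly $db$ bits, not counting shared
randomness, and its output satisfies $\E[\widehat{x}]=x$ and
\begin{equation}
    \E\abs{\langle y,\widehat{x}-x\rangle}^{2}
    \leq
    \left(\frac{3\pi\sqrt{3}}{2}+\frac CB\right)\frac{\norm{y}_2^2}{dB^2}.
    \label{eq:main}
\end{equation}
\end{theorem}

The decoder uses a reconstruction map that the averaging identity determines
only up to a periodic function.  We work with the solution that equals the
inverse compander on the middle cell.  Lin et al.\ specify their map by
reference to \cite[Lemma~A.8]{FIKKP}.  We do not assume that the two formulas
are identical: Remark~\ref{rem:normalization} shows that the theorem, in its
$o_B(1)$ form, is insensitive to this convention.

\subsection{Technical overview}

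Let $\psi_B(t)$ be the variance of the scalar rule at input $t$.  As
in~\cite{LMW}, pairwise independence reduces the theorem to bounding
$\E[Y^2\psi_B(X)]$, where $X$ and $Y$ are dependent Rademacher sums of variance
one.  We do this with two inequalities:
\[
    \psi_B(t)\leq\left(\frac\pi2+\frac CB\right)\frac{e^{t^2/3}}{B^2}
    \quad\text{for all }t\in\R,
    \qquad\qquad
    \E[Y^2e^{X^2/3}]\leq3\sqrt3.
\]

For the first, $\psi_B(t)$ is the variance of the reconstruction map over a
sliding window, so its derivative involves only the two ends of the window.
Subtract the derivative of Bennett's expression.  When the window moves one
full cell away from the center, this difference changes by a multiple of the
error of the corrected trapezoidal rule, and that change is never positive.  It
therefore suffices to bound the difference on the first cell, where Taylor's
theorem applies.

For the second, we expand the exponential.  H\"older's inequality separates $X$
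from $Y$ in each term, so their joint law plays no role.

\section{Preliminaries}
\label{sec:preliminaries}

We write $B=2^b$ and $\delta=1/(B-1)\leq1/3$.  The letter $C$ and the constants
implied by $O(\cdot)$ are absolute, and $C$ may change from line to line.

\subsection{Randomized Hadamard transforms}

Let $H$ be a normalized Hadamard matrix, that is, an orthogonal $d\times d$
matrix with entries $\pm d^{-1/2}$.  Let $D=\diag(\eps_1,\dots,\eps_d)$ have
independent uniform signs on its diagonal.  A \emph{normalized Rademacher sum}
is a variable $\sum_ja_j\eps_j$ with $\norm{a}_2=1$.  For a unit vector $x$,
each coordinate of $\sqrt d\,HDx$ is such a sum, with $a_j=\sqrt d\,H_{ij}x_j$.

\subsection{The unbiased scalar quantizer}

The compander is $F(t)=\Phi(t/\sqrt3)$, where $\Phi$ is the standard normal
distribution function.  We center its inverse by setting
$h(r)=F^{-1}(\frac12+r)$ for $\abs r<\frac12$.  The function $h$ is smooth and
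odd, and
\begin{equation}
    h'=\sqrt{6\pi}\,e^{h^2/6},
    \qquad
    h''=\tfrac13\,h\,(h')^2.
    \label{eq:h}
\end{equation}
By induction, each derivative of $h$ is a polynomial in $h$ and $h'$ with
nonnegative coefficients.  In particular,
\begin{equation}
    h^{(5)}\geq0\quad\text{on }[0,\tfrac12).
    \label{eq:positive}
\end{equation}

Define $G$ on $(-\frac{1+\delta}2,\frac{1+\delta}2)$, one cell at a time from
the middle outward, by
\begin{equation}
    G=h\ \text{ on }(-\tfrac\delta2,\tfrac\delta2],
    \qquad
    G(r+\tfrac\delta2)-G(r-\tfrac\delta2)=\delta h'(r)
    \quad(\abs r<\tfrac12).
    \label{eq:G}
\end{equation}
This function is locally bounded.  Away from the finitely many cell boundaries
it is continuous and, since $h'$ is even, odd.  Integrals of $G$ and $G^2$ over
$[r-\frac\delta2,r+\frac\delta2]$ are thus continuous and piecewise $C^1$ in
$r$, and we ignore the exceptional points when differentiating them.

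The reconstruction map is $G_B(s)=G(s-\frac12)$.  Given a dither
$U\sim\Unif[0,1)$, an input $t\in\R$ is encoded and decoded as
\[
    J_U(t)=\lfloor F(t)/\delta-U\rfloor+1,
    \qquad
    \Q_U(t)=G_B\bigl(\delta(J_U(t)+U-\tfrac12)\bigr).
\]
We have $J_U(t)\in\{0,\dots,B-1\}$ because $-1<F(t)/\delta-U<B-1$.  Writing
$t=h(r)$ and using $\{\cdot\}$ for the fractional part, we get
\begin{equation}
    \Q_U(t)=G(r+N),
    \qquad
    N=\delta\bigl(\tfrac12-\{F(t)/\delta-U\}\bigr)
    \sim\Unif(-\tfrac\delta2,\tfrac\delta2].
    \label{eq:window}
\end{equation}
It follows that the rule is unbiased:
\begin{equation}
    \E_U[\Q_U(t)]
    =\frac1\delta\int_{r-\delta/2}^{r+\delta/2}G(s)\dd s
    =h(r)=t.
    \label{eq:averaging}
\end{equation}
The middle equality is the \emph{averaging identity}.  It holds because its two
sides vanish at $r=0$ and, by \eqref{eq:G}, have the same derivative.  We
denote the variance by $\psi_B(t)=\E_U[(\Q_U(t)-t)^2]$.

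\section{The quantizer and its second moment}
\label{sec:quantizer}

This section recalls the construction of~\cite{LMW} and its reduction to a
scalar problem.

\subsection{Encoder and decoder}

\begin{algorithm}[H]
\caption{The single-stage quantizer of Lin, Mirrokni, and Woodruff}
\label{alg:quantizer}
\begin{algorithmic}[1]
\State \textbf{Shared randomness:} independent $D$ and
$V_0,V_1\sim\Unif[0,1)$.
\State Put $U_i\gets(V_0+iV_1)\bmod1$ for $i=1,\dots,d$.
\State $\enc(x)$: compute $z\gets\sqrt d\,HDx$ and send
$j_i\gets J_{U_i}(z_i)$ for $i=1,\dots,d$.
\State $\dec(j)$: compute $q_i\gets G_B\bigl(\delta(j_i+U_i-\frac12)\bigr)$ for
$i=1,\dots,d$ and output $\widehat x\gets DH^\top q/\sqrt d$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Pairwise independence]
\label{lem:pairwise}
The dithers $U_1,\dots,U_d$ are uniform on $[0,1)$ and pairwise independent.
\end{lemma}

\begin{proof}
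Uniformity follows by conditioning on $V_1$.  For $i\neq j$ and integers
$(k,\ell)\neq(0,0)$,
\[
    kU_i+\ell U_j\equiv(k+\ell)V_0+(ki+\ell j)V_1\pmod 1,
\]
and the two integer coefficients on the right are not both zero.  Every
nontrivial Fourier coefficient of the law of $(U_i,U_j)$ therefore vanishes, so
this law is uniform on $[0,1)^2$.
\end{proof}

\subsection{First and second moments}

\begin{proposition}[Error decomposition]
\label{prop:decomposition}
Let $x,y\in\Sph^{d-1}$, $z=\sqrt d\,HDx$, and $w=\sqrt d\,HDy$.  Then
$\E[\widehat x]=x$ and
\begin{equation}
    \E\abs{\langle y,\widehat x-x\rangle}^2
    =\frac1{d^2}\sum_{i=1}^d\E\bigl[w_i^2\psi_B(z_i)\bigr].
    \label{eq:decomposition}
\end{equation}
\end{proposition}

\begin{proof}
With $e_i=\Q_{U_i}(z_i)-z_i$, we have $\widehat x-x=DH^\top e/\sqrt d$ and
$\langle y,\widehat x-x\rangle=d^{-1}\sum_iw_ie_i$.  Condition on $D$, which
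fixes $z$ and $w$.  By \eqref{eq:averaging} and Lemma~\ref{lem:pairwise}, the
$e_i$ are then pairwise independent with mean zero and variances $\psi_B(z_i)$.
So $\widehat x-x$ has conditional mean zero, and $\sum_iw_ie_i$ has conditional
second moment $\sum_iw_i^2\psi_B(z_i)$.  Now average over $D$.
\end{proof}

\section{Scalar error on the whole line}
\label{sec:scalar}

We now prove the two inequalities that bound the summands in
\eqref{eq:decomposition}.

\subsection{A pointwise variance bound}

\begin{proposition}[Pointwise variance bound]
\label{prop:pointwise}
For every $t\in\R$,
\begin{equation}
    \psi_B(t)\leq\left(\frac\pi2+\frac CB\right)\frac{e^{t^2/3}}{B^2}.
    \label{eq:pointwise}
\end{equation}
\end{proposition}

The proof uses the corrected trapezoidal rule: if $f$ is smooth and
$f^{(4)}\geq0$ on $[r,r+\delta]$, then
\begin{equation}
    \frac\delta2\bigl(f(r)+f(r+\delta)\bigr)
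    -\frac{\delta^2}{12}\bigl(f'(r+\delta)-f'(r)\bigr)
    \leq\int_r^{r+\delta}f(s)\dd s.
    \label{eq:trapezoid}
\end{equation}
Indeed, four integrations by parts show that the right side minus the left side
equals $\frac1{24}\int_0^\delta s^2(\delta-s)^2f^{(4)}(r+s)\dd s$.

\begin{proof}[Proof of Proposition~\ref{prop:pointwise}]
By \eqref{eq:window} and \eqref{eq:averaging}, the variance at $t=h(r)$ is
\[
    v(r)=\frac1\delta\int_{r-\delta/2}^{r+\delta/2}G(s)^2\dd s-h(r)^2.
\]
This is even in $r$, so we may assume $r\geq0$.  Differentiating and factoring
the difference of squares with \eqref{eq:G} gives
$v'(r)=h'(r)\bigl(2G(r-\frac\delta2)+\delta h'(r)-2h(r)\bigr)$.  Hence
\begin{equation}
    \Bigl(v-\frac{\delta^2}{12}(h')^2\Bigr)'=2h'\Delta,
    \qquad
    \Delta(r):=G(r-\tfrac\delta2)-h(r)+\frac\delta2h'(r)
               -\frac{\delta^2}{12}h''(r).
    \label{eq:derivative}
\end{equation}

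We claim that $\Delta\leq C\delta^3$ on $(0,\frac12)$.  For $0<r\leq\delta$ we
have $G(r-\frac\delta2)=h(r-\frac\delta2)$, so Taylor's theorem at $r$ gives
some $\abs\xi\leq\delta$ with
\[
    \Delta(r)=\frac{\delta^2}8h''(\xi)-\frac{\delta^2}{12}h''(r)=O(\delta^3).
\]
Here we used that $h$ is smooth on $[-\frac13,\frac13]$ and $h''(0)=0$.  For
$0<r<\frac12-\delta$, the recursion \eqref{eq:G} gives
\[
    \Delta(r+\delta)-\Delta(r)
    =\frac\delta2\bigl(h'(r)+h'(r+\delta)\bigr)
     -\frac{\delta^2}{12}\bigl(h''(r+\delta)-h''(r)\bigr)
     -\int_r^{r+\delta}h'(s)\dd s.
\]
This is at most zero by \eqref{eq:positive} and \eqref{eq:trapezoid} with
$f=h'$.  The bound on $(0,\delta]$ therefore extends to $(0,\frac12)$ with the
same constant, which proves the claim.

Since $G(s)=h(s)=h'(0)s+O(\delta^3)$ on the middle cell, we have
$v(0)=\frac{\delta^2}{12}h'(0)^2+O(\delta^4)$.  Integrating
\eqref{eq:derivative} from $0$ to $r$, and using $h'>0$ and \eqref{eq:h}, we
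obtain
\[
    \psi_B(t)=v(r)
    \leq\frac{\delta^2}{12}h'(r)^2+C\delta^3\bigl(1+h(r)\bigr)
    =\frac\pi2\delta^2e^{t^2/3}+C\delta^3(1+t).
\]
Finally, $1+t\leq2e^{t^2/3}$ and $\delta=B^{-1}+O(B^{-2})$.
\end{proof}

\subsection{Moments of Rademacher sums}

\begin{lemma}[Moment comparison]
\label{lem:moments}
Any two normalized Rademacher sums $X$ and $Y$ satisfy
\[
    \E[Y^2e^{X^2/3}]\leq3\sqrt3,
    \qquad
    \E e^{X^2/3}\leq\sqrt3.
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian.  In the expansion of
$\E(\sum_ja_j\eps_j)^{2m}$, only monomials with all exponents even survive, and
their coefficients are nonnegative.  Since
$\E\eps_j^{2\ell}=1\leq\E g^{2\ell}$, replacing the signs by independent
standard Gaussians cannot decrease the sum.  Thus $\E X^{2m}$ and $\E Y^{2m}$
are at most $\E g^{2m}$, and H\"older's inequality gives, for every integer
$k\geq0$,
\[
    \E[Y^2X^{2k}]
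    \leq\bigl(\E Y^{2k+2}\bigr)^{\frac1{k+1}}
        \bigl(\E X^{2k+2}\bigr)^{\frac k{k+1}}
    \leq\E g^{2k+2}.
\]
Dividing by $3^kk!$ and summing yields
$\E[Y^2e^{X^2/3}]\leq\E[g^2e^{g^2/3}]=3\sqrt3$.  In the same way,
$\E e^{X^2/3}\leq\E e^{g^2/3}=\sqrt3$.
\end{proof}

\section{Proof of the main theorem}
\label{sec:main-proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The message consists of $d$ indices in $\{0,\dots,2^b-1\}$, which take $db$
bits.  Unbiasedness is part of Proposition~\ref{prop:decomposition}.  By
homogeneity, it suffices to prove \eqref{eq:main} when $\norm y_2=1$.  Each
$z_i$ and $w_i$ is then a normalized Rademacher sum, so
\eqref{eq:decomposition}, \eqref{eq:pointwise}, and Lemma~\ref{lem:moments}
give
\[
    \E\abs{\langle y,\widehat x-x\rangle}^2
    \leq\left(\frac\pi2+\frac CB\right)\frac1{d^2B^2}
        \sum_{i=1}^d\E\bigl[w_i^2e^{z_i^2/3}\bigr]
    \leq\left(\frac\pi2+\frac CB\right)\frac{3\sqrt3}{dB^2}.
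    \qedhere
\]
\end{proof}

The vector-distortion bound of \cite[Theorem~1.1]{FIKKP} and
\cite[Corollary~5.1]{LMW} follows as well, with the same rate.

\begin{corollary}[Vector distortion]
For every $x\in\Sph^{d-1}$,
\[
    \E\norm{\widehat x-x}_2^2
    \leq\left(\frac{\pi\sqrt3}2+\frac CB\right)B^{-2}.
\]
This remains true if all coordinates use the same uniform dither.
\end{corollary}

\begin{proof}
In either case the left side equals $d^{-1}\sum_i\E\psi_B(z_i)$, because $HD$
is orthogonal.  Apply \eqref{eq:pointwise} and the second bound of
Lemma~\ref{lem:moments}.
\end{proof}

We close by comparing conventions for the decoder.  Nothing above depends on
this comparison.

\begin{remark}[Other solutions of the averaging identity]
\label{rem:normalization}
Let $\widetilde G$ be any locally square-integrable solution of the averaging
identity, with corresponding $\widetilde\Q_U$ and $\widetilde\psi_B$.  Measure
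its distance from the inverse compander on the middle cell by
\[
    \rho^2=\frac1\delta\int_{-\delta/2}^{\delta/2}
           \bigl(\widetilde G(s)-h(s)\bigr)^2\dd s.
\]
Differentiating the identity shows that $\widetilde G-G$ is $\delta$-periodic
after a change on a null set.  Hence $\widetilde\Q_U(t)=\Q_U(t)+p(U)$, where
$p$ does not depend on $t$ and $\E p(U)^2=\rho^2$.  By the triangle inequality,
$\widetilde\psi_B^{1/2}\leq\psi_B^{1/2}+\rho$.  So whenever $\rho=o(\delta)$,
the bound \eqref{eq:pointwise} and Theorem~\ref{thm:main} hold for
$\widetilde G$, with a uniform $o_B(1)$ in place of $C/B$.

The condition $\rho=o(\delta)$ excludes only maps whose variance is already too
large next to the origin.  To see this, take $t=h(R)$ with
$R\sim\Unif[0,\delta)$ independent of $U$.  The variable $N$ in
\eqref{eq:window} is then independent of $U$.  By \eqref{eq:G},
$G(s)=h'(0)s+O(\delta^3)$ on $(-\frac\delta2,\frac{3\delta}2]$, so
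$\widetilde\Q_U(t)-t=h'(0)N+p(U)+O(\delta^3)$ and
\[
    \bigl(\E\,\widetilde\psi_B(h(R))\bigr)^{1/2}
    =\Bigl(\frac\pi2\delta^2+\rho^2\Bigr)^{1/2}+O(\delta^3).
\]
Thus every solution with $\widetilde\psi_B\leq(\frac\pi2+o_B(1))\delta^2$ on
the shrinking interval $[0,h(\delta)]$ has $\rho=o(\delta)$.  In particular,
the maps covered by our proof include the one described in
\cite[Section~2.2]{LMW}.
\end{remark}

\end{document}
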